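# Penalties, implicit designs, and the optimality of regression in quasi-experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least-squares coefficient is quasi-experimental only if treatment follows the regression's implicit design (Chen, 2024), and such designs are often implausible. We ask whether a researcher with more realistic beliefs about assignment must give up regression. Suppose the propensity scores are known only to lie in a convex set that treats the two arms symmetrically, and that potential outcomes follow no model. We show that a single regression, whose controls are penalized by the norm this set defines, is nearly as accurate as any procedure. First, every regression with a convex penalty estimates a nonnegatively weighted average of treatment effects, up to a bias governed by the penalty on the true propensity score. Second, for every such set and every sample size, regression attains the minimax risk for estimating a convex average of effects, up to a logarithmic factor that is bounded at the parametric rate. Thus, if any method is uniformly root-$n$ consistent, so is a regression. Third, under normal errors and balanced assignment, regression detects the smallest effect that any design-based test can detect, with the exact constant.

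## 1. Introduction

Empirical economists usually defend a causal claim by discussing how treatment was assigned, and then estimate the effect by regression. Chen (2024) characterizes when the two steps are consistent. A coefficient is a causal contrast for all potential outcomes exactly when the true assignment probabilities are an *implicit design* of the specification. For the standard specification, this requires a propensity score that is linear in the controls. Chen rejects that requirement in each of nine published studies.

Such findings seem to undercut the optimism about regression in Angrist and Pischke (2009). A researcher may believe that the propensity score is smooth, nearly sparse, of low rank, or constant apart from a few contaminated units. One would expect her to need a different tool, such as matching, propensity weighting, or debiased machine learning. How much does she lose by staying with regression?

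Answering this requires a criterion that compares regression with every other estimator. Following Chen, we impose no model on outcomes and let the estimator choose which average of effects it reports. Given a set $\Pi$ of plausible designs, call an estimator *optimally quasi-experimental* if:

> **[OQE]** No other estimator comes closer to a convex average of individual treatment effects, in the worst case over designs in $\Pi$ and over potential outcomes of a given scale.

Assessing regression by this criterion raises two questions:

> **[OQE-1]** What does a regression with flexible, penalized controls estimate when outcomes are arbitrary?
>
> **[OQE-2]** Can any other use of the data do better?

We answer both for every convex $\Pi$ that is unchanged when the labels "treated" and "untreated" are exchanged.

Our first result extends the weighting formula of Angrist (1998) to every regression with a convex penalty. The weight on a unit is its treatment variance times a nonlinear version of one minus its leverage, and it is never negative. The bias is controlled by the penalty evaluated at the true propensity score. A penalty is usually read as a statement about outcomes, but it is equally a model of assignment.

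Second, and centrally, we reverse this reading. Given $\Pi$, we penalize the controls by the norm whose unit ball is $\Pi$, recentered at zero. The resulting regression satisfies [OQE] up to a factor $C\{1+\log(\sqrt n\,\varepsilon)\}^{5/2}$, where $\varepsilon$ is an explicit rate. This determines the minimax risk up to that factor, and it characterizes exactly which design models permit root-$n$ estimation.

Third, if power is measured in the normal linear model with balanced assignment, nothing is lost asymptotically. Among all tests that are valid for every outcome vector and every design in $\Pi$, the regression test has the smallest detectable effect. This is a design-based counterpart of the Gauss–Markov theorem.

Finally, we remove the logarithm in leading cases. OLS, ridge, Huber, nuclear-norm, and total-variation regression are each minimax, up to constants, for a natural model of assignment.

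Earlier design-based work interprets particular specifications (Angrist, 1998; Kline, 2011; Blandhol et al., 2022; Chattopadhyay and Zubizarreta, 2023; Zhao, Ding and Li, 2025). Recent papers treat sieve imputation (Han and Ding, 2026) and factor-augmented regression (Juodis and Weidner, 2026). Optimality over general convex classes is well understood for the opposite problem, in which *outcomes* are restricted and assignment is held fixed (Donoho, 1994; Armstrong, Kolesár and Kwon, 2020; Armstrong and Kolesár, 2021). Linear estimators are nearly optimal there, whereas the optimal regressions here are generally nonlinear in the outcome. Lower bounds with unknown propensity scores, such as those of Robins et al. (2009), concern a fixed estimand and specific smoothness classes. Ours must defeat every convex weighting at once, for an arbitrary convex class.

Section 2 states the main results, Section 3 applies them, Section 4 considers instruments, and Section 5 concludes. Proofs are in the appendix.

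## 2. Penalties and implicit designs

There are $n$ units with fixed potential outcomes $y_i(0),y_i(1)$ and effects $\tau_i=y_i(1)-y_i(0)$. Treatments $W_i\in\{0,1\}$ are independent with $\Pr(W_i=1)=\pi_i$, and we observe $W_i$ and $Y_i=y_i(W_i)$. Write
$$S_i=W_i-\tfrac12,\qquad \mu_i=\pi_i-\tfrac12,\qquad \xi_i=W_i-\pi_i .$$
Throughout, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, and $Z\sim N(0,I_n)$.

A *regression* solves
$$\min_{t\in\mathbb R,\;g\in\mathbb R^n}\ \tfrac12|Y-tS-g|^2+P(g),\tag{2.1}$$
where the penalty $P:\mathbb R^n\to[0,\infty]$ is closed and convex with $P(0)=0$. The vector $g$ is the fitted contribution of the controls. OLS sets $P=0$ on the span of the controls and $P=\infty$ elsewhere. Lasso, ridge, and shape-constrained regressions are other choices of $P$. Centering $W$ is immaterial if there is an unpenalized intercept.

Let $\mathcal L(u)=\min_g\{\frac12|u-g|^2+P(g)\}$, and let $e(u)=\nabla\mathcal L(u)$ be the residual from fitting the controls to $u$. The coefficient minimizes $\mathcal L(Y-tS)$. It is therefore a root of the nonincreasing score
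$$\Psi(t)=\langle S,e(Y-tS)\rangle .$$

### 2.1 Core intuition

Suppose treatment has no effect. Then $e=e(Y)$ is not random, so $\Psi(0)$ has mean $\langle\mu,e\rangle$ and standard deviation at most $|e|/2$. The regression is approximately quasi-experimental if its residuals are always nearly orthogonal to $\mu$.

Now let every effect equal $\tau>0$. Treating unit $i$ raises its residual by $\tau\,\partial e_i/\partial u_i$. The score therefore rises in proportion to $\tau\sum_i\partial e_i/\partial u_i$, which is $\tau$ times the residual degrees of freedom.

A good regression keeps its residuals nearly orthogonal to all plausible designs while retaining many degrees of freedom. Projecting $u$ onto the set of nearly orthogonal vectors is a natural way to do both, and that projection is the residual map of a penalized regression. The harder task is to show that when this fails, everything else fails too.

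### 2.2 The implicit estimand of a penalized regression

Fix $t$. Let $m_i(t)$ be the change in $e_i(Y-tS)$ when $W_i$ moves from 0 to 1, divided by $\tau_i-t$. Set $m_i(t)=1$ if $\tau_i=t$. For OLS, the ratio is one minus the leverage of unit $i$. Define the *price* of a design by
$$\Lambda(\pi)=\max_{\pm}\ \lim_{s\to\infty}P(\pm s\mu)/s .$$
When $P$ is a norm or seminorm, the price is simply $P(\mu)$.

**Theorem 2.1.** *The following hold for every penalty, design, and configuration of potential outcomes.*

1. *For each $t$, we have $m_i(t)\in[0,1]$ and, with $e=e(Y-tS)$,*
$$\Psi(t)=\sum_i\xi_i^2m_i(t)(\tau_i-t)+\langle\mu,e\rangle+N(t),\tag{2.2}$$
*where $EN(t)=0$ and $EN(t)^2\le\frac14E|e|^2+\frac1{16}\sum_i(\tau_i-t)^2$.*

2. *Let the estimand $\tau^*$ solve $E\Psi(\tau^*)=0$, and put $\omega_i=\pi_i(1-\pi_i)Em_i(\tau^*)\ge0$. If these weights are not all zero, then*
$$\left|\tau^*-\frac{\sum_i\omega_i\tau_i}{\sum_i\omega_i}\right|\le\frac{\Lambda(\pi)}{\sum_i\omega_i}.$$

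3.* The price is sharp: $\Lambda(\pi)$ equals the supremum of $|E\Psi(0)|$ over outcomes with no treatment effects.*

The designs of price zero are the exact implicit designs. For OLS with an intercept they are the linear ones, as in Chen (2024). For nonlinear regressions the weights may depend on the potential outcomes. The variance bound in part 1 is a discrete relative of the second-order Stein formula of Bellec and Zhang (2021).

### 2.3 Regression is nearly minimax for every convex design model

Fix an overlap constant $\eta\in(0,\frac12)$. Unless noted, $c$ and $C$ are positive constants depending only on $\eta$. For a closed convex set $K=-K\subset\mathbb R^n$, the design model is
$$\Pi_K=\{\pi\in[\eta,1-\eta]^n:\ \mu\in K\}.$$
Covariates enter only through $K$. Write $h_K(v)=\sup_{x\in K}\langle x,v\rangle$, $K^\circ=\{v:h_K(v)\le1\}$, and $\|g\|_K=\inf\{s>0:g\in sK\}$.

We restrict only the scale of the outcomes:
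$$\frac1n\sum_i\{y_i(0)^2+y_i(1)^2\}\le1.\tag{2.3}$$
Convex averages of effects fill the interval $[\min_i\tau_i,\max_i\tau_i]$. The benchmark in [OQE] is therefore
$$R^*(K)=\inf_{\hat\tau}\ \sup\ E\,\operatorname{dist}\big(\hat\tau,[\min_i\tau_i,\max_i\tau_i]\big).$$
The supremum is over $\pi\in\Pi_K$ and outcomes satisfying (2.3). The infimum is over all estimators, which may depend on $K$.

This loss is lenient, which makes a lower bound strong. For regression we prove more. For $0<q\le n$, let
$$\mathcal T(q)=\Big\{\textstyle\sum_i\omega_i\tau_i\big/\sum_i\omega_i:\ \omega\in[0,1]^n,\ \sum_i\omega_i\ge q\Big\}.$$
These averages represent at least a share $q/n$ of the population, in the sense of Poirier and Słoczyński (2024).

The complexity of the model is measured by
$$r_K(b)=\Big(E\sup\{\langle Z,v\rangle:\ |v|\le1,\ h_K(v)\le b\}\Big)^2,\qquad 
\varepsilon(K)=\min\Big\{1,\ \inf_{b\ge1}\frac{b\sqrt n}{r_K(b)}\Big\}.$$
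Here $r_K(b)$ is the effective number of directions in which every plausible design is balanced to within $b$. If $K$ is a subspace of dimension $k$, then $r_K(b)$ is about $n-k$. Since $r_K(b)\le n$, we always have $\varepsilon(K)\ge n^{-1/2}$.

Given $b\ge1$ with $r=r_K(b)>0$, set $\lambda=10b\sqrt n$ and $\sigma=10\sqrt{n/r}$. Let $\mathcal L_0$ be the loss for the penalty $\lambda\|\cdot\|_K$, and define
$$\hat\tau_b\in\arg\min_{|t|\le2}\ E_Z\,\mathcal L_0(Y-tS+\sigma Z).\tag{2.4}$$
Averaging over artificial noise prevents an unfavorable outcome vector from exhausting the degrees of freedom. The averaged loss is again that of a regression (2.1). The restriction $|t|\le2$ is harmless, because (2.3) bounds the average effect by $\sqrt2$.

**Theorem 2.2.** *Let $n\ge1$ and let $K$ be any closed, convex, symmetric set.*

1. *For every $\pi\in\Pi_K$ and all outcomes satisfying (2.3),*
$$E\,\operatorname{dist}\big(\hat\tau_b,\mathcal T(\eta^2r/5)\big)\le\frac{70}{\eta^2}\,\frac{b\sqrt n}{r}.$$
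*In particular, some regression has worst-case risk at most $C\varepsilon(K)$.*

2. *No estimator does much better:*
$$R^*(K)\ \ge\ \frac{c\,\varepsilon(K)}{\{1+\log(\sqrt n\,\varepsilon(K))\}^{5/2}}.$$

The logarithm involves the ratio of $\varepsilon(K)$ to the parametric rate. This immediately gives an exact characterization.

**Corollary 2.3.** *For any sequence $K_n$, the following are equivalent: (i) some estimator has worst-case risk $O(n^{-1/2})$; (ii) some regression does; (iii) there is a fixed $b$ with $\liminf_n r_{K_n}(b)/n>0$.*

The proof of part 2 compares populations with no effects to populations in which every effect is positive. It therefore also limits inference on the sign of the effect.

The construction starts from the classical fact that a linear Gaussian model cannot reveal the direction of causation. Binary treatments ordinarily destroy this symmetry. We restore it by adding Laplace noise and choosing the heterogeneous effects appropriately. A duality argument then shows that the resulting bound nearly matches the risk of regression.

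### 2.4 A design-based Gauss–Markov theorem

Call a test *valid* if it rejects with probability at most $\alpha$ whenever all $\tau_i=0$, for every outcome vector and every $\pi\in\Pi_K$. We compare valid tests in the textbook model
$$\pi_i=\tfrac12,\qquad y_i(w)=a_i+\tau(w-\tfrac12)+Z_i.\tag{2.5}$$
Here $Z$ is independent of $W$, and $a$ is any vector with $\mathbb Ra\subset K$, such as a combination of unrestricted controls.

Fix $0<\alpha<\frac12$ and a target power $\beta\in(\alpha,1)$. Let $\Phi$ be the standard normal distribution function, with quantiles $z_p$. Suppose $t_n>0$ solves
$$\tfrac12E\operatorname{dist}(t_nZ,\,4K)=z_{1-\alpha}+z_\beta.\tag{2.6}$$
Regress $Y$ on controls $g$ constrained to lie in $(4/t_n)K$, and let $e$ be the residual. The *regression test* rejects when $e\ne0$ and
$$1-\Phi(T)+\frac{\|e\|_\infty}{\eta|e|}\le\alpha,\qquad\text{where } T=\frac{2\{\langle S,e\rangle-h_K(e)\}}{|e|}.$$

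**Theorem 2.4.** *The regression test is valid at every sample size. Consider any sequence of closed, convex, symmetric sets with $t_n\sqrt{\log n}\to0$, and fix $\epsilon\in(0,1)$. In model (2.5):*

1. *At $\tau=(1+\epsilon)t_n$, the power of the regression test has limit inferior at least $\beta$.*
2. *At $\tau=(1-\epsilon)t_n$, the power of every sequence of valid tests has limit superior below $\beta$.*

If $K$ is spanned by $k$ linearly independent controls and $(n-k)/\log n\to\infty$, then $T$ is the OLS score statistic and $t_n\sim2(z_{1-\alpha}+z_\beta)/\sqrt{n-k}$. The usual loss of degrees of freedom is therefore unavoidable for any design-based method.

Requiring validity for all outcomes while optimizing power in a working model goes back to Lehmann and Stein (1949). Katsevich and Ramdas (2022) do so for a known assignment distribution. Separating a point from a convex hypothesis by projection is also classical; see Goldenshluger, Juditsky and Nemirovski (2015).

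## 3. Theoretical applications and examples

Each row of Table 1 pairs a model of assignment with a familiar regression. Rows (3)–(5) use the averaged form (2.4).

| | Design model $K$ | Regression | Minimax rate |
|---|---|---|---|
| (1) | Within distance $\delta\sqrt n$ of a $k$-dimensional space of controls | OLS | $(\sqrt n+n\delta)/(n-k)$ |
| (2) | $\Gamma^{1/2}B$, with $\Gamma\succeq0$ | Ridge, $\mathcal L(u)=\frac12u'(I+\Gamma)^{-1/2}u$ | $\sqrt n/\operatorname{tr}\{(I+\Gamma)^{-1/2}\}$ |
| (3) | $\sum_i\lvert\mu_i\rvert\le m$, for an integer $1\le m\le n$ | Huber | $n^{-1/2}+m/n$ |
| (4) | $n_1\times n_2$ panel with nuclear norm at most $\sqrt{Rn}$, $R\ge1$ | Nuclear norm | $\sqrt{R/\min(n_1,n_2)}$ |
| (5) | Grid in dimension $d$, side at least 2, $\sum_{i\sim j}\lvert\mu_i-\mu_j\rvert\le Vn^{1-1/d}$ | Total variation | $n^{-1/2}+Vn^{-1/d}$ |

*Table 1. Design models and their optimal regressions.*

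**Proposition 3.1.** *In each row, both $R^*(K)$ and the worst-case risk of the listed regression, restricted to $[-2,2]$, are within constant factors of the listed rate. This holds when the rate is at most $(\log2n)^{-1/2}$ in rows (1)–(2), and at most 1 in rows (3)–(5). Constants in row (5) also depend on $d$. In row (3), every estimator of the unweighted average effect has worst-case absolute error at least $c\sqrt{m/n}$.*

### 3.1 Approximately correct implicit designs

Row (1) describes a researcher who knows only that the linear implicit design is wrong by at most $\delta$ in root mean square. Chen (2024) observes that adversarial outcomes can then make OLS badly biased. Row (1) shows that every estimator shares this vulnerability, up to a constant. OLS does not even need to know $\delta$. Improving on its worst-case rate requires information about the *form* of the misspecification.

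### 3.2 The value of letting regression choose the estimand

Row (3) allows up to $m$ units to be assigned in any way consistent with overlap. Its penalty is the $\ell_1$ norm of unit-level intercepts, which gives Huber regression (She and Owen, 2011).

With $m=\sqrt n$, regression estimates an effect for a constant share of the population at rate $n^{-1/2}$. No method estimates the unweighted average faster than $n^{-1/4}$. Weighting can therefore improve the rate of convergence even when overlap is strong.

### 3.3 Panels and many covariates

Row (4) contains all propensity matrices with $\operatorname{rank}(\mu)\le R$. Nuclear-norm regression is usually motivated by a factor model for outcomes (Moon and Weidner, 2018). It is also consistent when only assignment has a factor structure. Row (5), with $V=d$, contains all designs that are monotone in each covariate.

Finally, for $K=\{X\gamma:\|\gamma\|_1\le R\}$, the regression (2.4) is a lasso with an unpenalized treatment coefficient. Theorem 2.2 shows that it is nearly minimax for *each* matrix $X$, with no eigenvalue condition and no sparsity in the outcomes.

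## 4. Extension: Two-stage least squares

Let $W_i$ be an instrument for a binary treatment $D_i=d_i(W_i)$, with $d_i(1)\ge d_i(0)$ and $Y_i=y_i(D_i)$. Define $\Psi_{\rm IV}(t)=\langle S,e(Y-tD)\rangle$. With unpenalized controls that include a constant, its root is the two-stage least-squares estimator.

**Corollary 4.1.** *If $E\Psi_{\rm IV}(\tau^*)=0$, then*
$$\Big|\sum_{i:\,d_i(1)>d_i(0)}\omega_i(\tau_i-\tau^*)\Big|\le\Lambda(\pi).$$
*Here $\omega_i=\pi_i(1-\pi_i)Em_i(0)\ge0$ is computed for the potential outcomes $y_i(d_i(w))-\tau^*d_i(w)$.*

This is Theorem 2.1 applied to those outcomes at coefficient zero. Under an exact implicit design, penalizing the controls thus preserves the interpretation as a nonnegatively weighted average of complier effects. We make no optimality claim in this setting.

## 5. Conclusion

Rejecting the implicit design of one specification is no reason to abandon regression. For any convex, symmetric model of assignment, there is a regression whose penalty expresses that model, and no other procedure is substantially more accurate in the worst case.

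The results have limits. They concern independent binary assignment, and they measure outcomes by their mean square. Theorem 2.4 evaluates power at the balanced design. We also do not know the smallest loss factor that can replace the logarithm in Theorem 2.2.

## Appendix A. Proofs of key results

We use two facts from Moreau (1965). First, residual maps satisfy
$$|e(u)-e(u')|^2\le\langle e(u)-e(u'),u-u'\rangle.\tag{A.1}$$
Since $e(0)=0$, this gives $|e(u)|\le|u|$. Second, every convex function with a 1-Lipschitz gradient and minimum zero at the origin is the loss $\mathcal L$ of some penalty.

We also use *Gaussian comparison*, a consequence of Jensen's inequality: the expectation of a convex function of a centered Gaussian vector is nondecreasing in its covariance matrix.

### Proof of Theorem 2.1

Let $E_i$ average over $W_i$ alone, let $\Delta_i$ denote the value at $W_i=1$ minus the value at $W_i=0$, and put $v_i=\pi_i(1-\pi_i)$. Switching $W_i$ changes only coordinate $i$ of $Y-tS$, and changes it by $\tau_i-t$. By (A.1), $m_i(t)\in[0,1]$ and $|\Delta_ie|\le|\tau_i-t|$.

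Since $S=\mu+\xi$ and $e_i=E_ie_i+\xi_i\Delta_ie_i$, equation (2.2) holds with $N=\sum_i\xi_iE_ie_i$. This has mean zero, because $E_ie_i$ does not depend on $W_i$. Moreover,
$$EN^2=\sum_iv_iE(E_ie_i)^2+\sum_{i\ne j}v_iv_jE\big[(\Delta_jE_ie_i)(\Delta_iE_je_j)\big].$$
By $xy\le(x^2+y^2)/2$ and Jensen's inequality, this is at most $\frac14E|e|^2+\frac1{16}\sum_jE|\Delta_je|^2$. Part 1 follows.

The range of $e$ is the set of subgradients of $P$: we have $e(u)\in\partial P(u-e(u))$, and $v\in\partial P(g)$ implies $e(g+v)=v$. This set lies between the domain of the conjugate $P^*$ and its relative interior. Its support function is therefore the recession function of $P$ (Rockafellar, 1970, Theorems 13.3, 23.4 and 23.5). Hence
$$\sup_u|\langle\mu,e(u)\rangle|=\Lambda(\pi).$$
Part 2 follows by taking expectations in (2.2), since $m_i$ does not depend on $W_i$. Part 3 follows because $E\Psi(0)=\langle\mu,e(y)\rangle$ when there are no effects. ∎

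### Proof of Theorem 2.2(1)

**Lemma A.1.** *Assume (2.3) and $\pi\in[\eta,1-\eta]^n$. Suppose that $\sum_im_i(t)\ge q>0$ and $|\langle\mu,e(Y-tS)\rangle|\le\lambda$ for every assignment and every $|t|\le2$. Then the regression restricted to $[-2,2]$ satisfies*
$$E\operatorname{dist}(\hat\tau,\mathcal T(\eta^2q))\le\frac{\lambda+4\sqrt n}{\eta^2q}.$$

*Proof.* For $|t|\le2$, (2.3) gives
$$|Y-tS|\le2\sqrt n,\qquad \sum_i(\tau_i-t)^2\le12n.\tag{A.2}$$
Thus $EN(t)^2\le2n$.

The set $\mathcal T(\eta^2q)$ is a compact interval containing the unweighted average. Its left endpoint $\underline\tau$ is therefore at most $\sqrt2$. For $x>0$, put $t=\underline\tau-(\lambda+x\sqrt n)/(\eta^2q)$. If $t\le-2$, then $\hat\tau<t$ is impossible. Otherwise $\hat\tau<t$ implies $\Psi(t)\le0$.

The weights $\xi_i^2m_i(t)$ lie in $[0,1]$ and sum to at least $\eta^2q$. So the first term of (2.2) is at least $\lambda+x\sqrt n$, and $\Psi(t)\le0$ forces $N(t)\le-x\sqrt n$. This has probability at most $2/x^2$. The right endpoint is handled in the same way, and $\int_0^\infty\min(1,4/x^2)\,dx=4$. ∎

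For the penalty $\lambda\|\cdot\|_K$, convex duality gives
$$\mathcal L_0(u)=\max_{v\in\lambda K^\circ}\{\langle u,v\rangle-\tfrac12|v|^2\},$$
and the maximizer is the residual $e_0(u)$. The function $\mathcal L(u)=E\mathcal L_0(u+\sigma Z)-E\mathcal L_0(\sigma Z)$ is even and convex with a 1-Lipschitz gradient, so it is the loss of a regression. Its gradient $e$ takes values in $\lambda K^\circ$, so $|\langle\mu,e\rangle|\le\lambda$.

It remains to bound $\sum_im_i$. Restricting the maximum to $10\sqrt n\,\{v:|v|\le1,\ h_K(v)\le b\}$ gives
$$E\mathcal L_0(u+\sigma Z)\ge E\mathcal L_0(\sigma Z)\ge10\sigma\sqrt{nr}-50n=50n.$$
Evaluate $e_0$ at $u+\sigma Z$. For $|u|\le2\sqrt n$, Gaussian integration by parts yields
$$\sigma^2\sum_i\partial_ie_i(u)=E\langle\sigma Z,e_0\rangle
=E\big[\mathcal L_0(u+\sigma Z)+\tfrac12|e_0|^2-\langle u,e_0\rangle\big]\ge50n-\tfrac12|u|^2\ge48n.$$

The function $f_i=\partial_ie_i$ is the Gaussian average of a $[0,1]$-valued function. By Cauchy–Schwarz, $|\partial_if_i|\le\sqrt{f_i}/\sigma$, so $\sqrt{f_i}$ is $1/(2\sigma)$-Lipschitz in coordinate $i$. At distance $s$ from $u$ along that coordinate, $f_i$ is thus at least $f_i(u)/2-s^2/(4\sigma^2)$.

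When $\tau_i\neq t$, $m_i(t)$ averages $f_i$ over a segment of length $|\tau_i-t|$ with endpoint $u=Y-tS$. When $\tau_i=t$, $m_i(t)=1\ge f_i(u)$. By (A.2),
$$\sum_im_i(t)\ge\frac{24n-3n}{\sigma^2}\ge\frac r5 .$$
Lemma A.1 now gives the stated bound. If $\varepsilon(K)=1$, any estimator with values in $[-2,2]$ has loss at most 4. ∎

### Proof of Theorem 2.2(2)

Let $f(v)=\frac12e^{-|v|}$. For real $x$ and $a$, define
$$k_{x,a}(w,v)=f(v)\big\{\tfrac12+(2w-1)(x+a\operatorname{sgn}v)\big\},\qquad w\in\{0,1\}.$$

**Lemma A.2.** *Let $|x|\le\frac14$ and $0\le a\le\frac14$. Then $k_{x,a}$ is the density of $(W,V(W))$, where $W\sim\mathrm{Bernoulli}(\frac12+x)$ is independent of $(V(0),V(1))$. Moreover, $EV(w)^2\le4$ and $V(1)-V(0)\ge a$, with $V(1)=V(0)$ if $a=0$.*

*Proof.* Let $p=\frac12+x$ and let $F$ be the distribution function of $f$. Since $f\operatorname{sgn}=-f'$, the conditional distribution functions of $v$ given $w$ are
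$$F_1=F-af/p,\qquad F_0=F+af/(1-p).$$
Their densities are at most $2f$, which gives the moment bound.

Since $\log f$ is 1-Lipschitz, $F(v+a/2)-F(v)\le af(v+a/2)$ and $F(v)-F(v-a/2)\le af(v-a/2)$. Hence $F_1(v+a/2)\le F(v)\le F_0(v-a/2)$. Take $V(w)=F_w^{-1}(U)$ for a single uniform variable $U$ independent of $W$. ∎

**Proposition A.3.**

1. *If $K\supset[-\theta,\theta]^n$, then $R^*(K)\ge c\min(\theta,1)$.*
2. *If $A$ is symmetric positive definite and $\operatorname{tr}A^{-2}\le n$, then*
$$R^*(K)\ge c\min\big\{1/E\|AZ\|_{K+B},\ (\log2n)^{-1/2}\big\}.$$

*Proof.* In both parts we construct two priors over populations with designs in $\Pi_K$, such that:

- all effects are zero under the first prior, and at least $\theta$ under the second;
- the left side of (2.3) has expectation at most 24 under each;
- the two laws of $(W,Y)$ are within total variation distance $0.1$.

This suffices. After dividing outcomes by 20, condition (2.3) fails with probability at most $0.06$. Under one of the priors, any given estimator falls on the wrong side of $\theta/40$ with probability at least $0.45$. Hence $R^*(K)\ge0.39\,\theta/40$.

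For part 1, reduce $\theta$ to at most $\min(\frac14,\frac12-\eta)$. Under the first prior, draw $y_i(0)=y_i(1)$ independently from $f$ and set $\mu_i=\theta\operatorname{sgn}y_i(0)$. Under the second, set $\mu=0$ and draw potential outcomes independently from Lemma A.2 with $a=\theta$. In both cases the observations are i.i.d. with density $k_{0,\theta}$.

For part 2, truncate the eigenvalues of $A$ at 1. By Gaussian comparison this does not increase $E\|AZ\|_{K+B}$. Now $\Sigma=A^{-2}$ satisfies $\Sigma\succeq I$ and $\operatorname{tr}\Sigma\le2n$. Let $\theta$ be $c_0$ times the minimum in the statement, where $c_0$ is small and depends only on $\eta$.

*Step 1: an exact identity.* Draw $z\sim N(0,\Sigma)$ and consider two schemes:

- Scheme 0: $a=0$ and $x=\theta\Sigma^{-1}z$.
- Scheme 1: $a=\theta$ and $x\sim N(0,\theta^2\Sigma^{-1})$, independently of $z$.

In both, $x$ has the law of $\theta AZ$. Each scheme defines an integrable, possibly signed, density
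$$q(w,y)=E\prod_ik_{x_i,a}(w_i,y_i-z_i).$$
We claim that the two densities coincide. The Fourier transform of $f\operatorname{sgn}=-f'$ is $\mathrm i\zeta\hat f(\zeta)$. So the transform of $q$ in $y$ is
$$\prod_i\hat f(\zeta_i)\cdot E\Big[\exp(\mathrm i\zeta'z)\prod_i\big\{\tfrac12+(2w_i-1)(x_i+\mathrm ia\zeta_i)\big\}\Big].$$
This expectation is determined by the derivatives at $s=0$ of $E\exp\{\mathrm i\zeta'z+s'(x+\mathrm ia\zeta)\}$. Under either scheme, that function equals
$$\exp\{-\tfrac12\zeta'\Sigma\zeta+\mathrm i\theta s'\zeta+\tfrac12\theta^2s'\Sigma^{-1}s\}.$$
This proves the claim.

*Step 2: admissible designs.* Let $\gamma=\frac12\min(\frac12-\eta,\frac1{100})$ and take $c_0$ small enough that $\theta\le\gamma$. Let $\mathcal G$ be the event that $\operatorname{dist}(x,K)\le\gamma$ and $\|x\|_\infty\le\gamma$. We have $E\|x\|_{K+B}\le c_0$ and $E\|x\|_\infty\le\theta\sqrt{2\log2n}\le2c_0$. Hence $\Pr(\mathcal G^c)\le3c_0/\gamma$.

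Let $\mu$ be the projection of $x$ onto $K$ on $\mathcal G$, and zero otherwise. This defines a design in $\Pi_K$. Given $(x,z)$, draw $V_i(\cdot)$ independently from Lemma A.2 with parameters $(\mu_i,a)$, and set $y_i(w)=z_i+V_i(w)$. These two priors have the required effects and second moments. Their observable densities are $E\prod_ik_{\mu_i,a}(w_i,y_i-z_i)$.

*Step 3: the cost of replacing $x$ by $\mu$.* On $\mathcal G$, the products $\prod_ik_{x_i,a}$ and $\prod_ik_{\mu_i,a}$ give $v$ the same law. Given $v$, they are Bernoulli products whose probability vectors lie in $[\frac14,\frac34]^n$ and differ by at most $\gamma$ in Euclidean norm. Their Kullback–Leibler divergence is at most $16\gamma^2/3$. By Pinsker's inequality, their $L^1$ distance is at most $4\gamma$.

For arbitrary $x$, the $L^1$ norm of $\prod_ik_{x_i,a}$ is at most
$$\prod_i\max(1,2|x_i|+2a)\le J(x):=\exp\Big\{2\sum_i(|x_i|-\tfrac14)_+\Big\}.$$
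The function $J^2$ is convex and $\operatorname{Cov}(x)\preceq\theta^2I$. So, for small $c_0$,
$$EJ(x)^2\le EJ(\theta Z)^2\le\big(1+C\exp\{-1/(64\theta^2)\}\big)^n\le2.$$
Each observable density is therefore within $L^1$ distance $4\gamma+\Pr(\mathcal G^c)+\sqrt{2\Pr(\mathcal G^c)}$ of the common function $q$. This is at most $0.1$ for small $c_0$. ∎

It remains to choose $A$. We use Pisier's $K$-convexity inequality (Pisier, 1989, Theorem 2.5), in the following form. If the unit ball of a norm on $\mathbb R^n$ lies between $B$ and $\rho B$, and $M=E[\phi(Z)Z']$ for a square-integrable map $\phi:\mathbb R^n\to\mathbb R^n$, then
$$(E\|MZ\|^2)^{1/2}\le\kappa\,(E\|\phi(Z)\|^2)^{1/2},\qquad\kappa=C_0(1+\log\rho),\tag{A.3}$$
where $C_0$ is absolute. The extremal argument below adapts those of Lewis (1979) and Figiel and Tomczak-Jaegermann (1979). Its accounting across scales parallels Hardt and Talwar (2010).

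**Lemma A.4.** *Let $\varepsilon=\varepsilon(K)$ and $\rho=\sqrt n\,\varepsilon\in[1,\sqrt n]$. There is a symmetric positive definite $A$ with $\operatorname{tr}A^{-2}=n$ and $E\|AZ\|_{K+B}\le C(1+\log\rho)^{5/2}/\varepsilon$.*

*Proof.* Let $\|\cdot\|$ be the norm with unit ball $(K+B)\cap\rho B$. It dominates $\|\cdot\|_{K+B}$. Its dual norm satisfies $\|v\|_*\ge|v|$, and the dual unit ball lies in $K^\circ+\rho^{-1}B$.

Put $\ell(M)=(E\|MZ\|^2)^{1/2}$. By compactness, some invertible $A$ minimizes $\ell(A)\|A^{-1}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. By scaling and polar decomposition, take $A$ symmetric positive definite with $\operatorname{tr}A^{-2}=n$. Write $G=\ell(A)$.

For any $M$ and small $s>0$, minimality gives
$$\{G+s\ell(M)\}\,\{n-2s\operatorname{tr}(A^{-3}M)+O(s^2)\}^{1/2}\ge G\sqrt n .$$
Hence $Q=(G/n)A^{-3}$ satisfies $\operatorname{tr}(QM)\le\ell(M)$ for all $M$. If $E\|\phi(Z)\|^2\le1$ and $M=E[\phi(Z)Z']$, then (A.3) gives $E\langle QZ,\phi(Z)\rangle=\operatorname{tr}(QM)\le\kappa$. Taking the supremum over $\phi$ yields $E\|QZ\|_*\le\kappa$.

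Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A^{-1}$, so that $Q$ has eigenvalues $q_k=G\sigma_k^3/n$. Let $Z^{(k)}$ be the projection of $Z$ onto the first $k$ eigenvectors. Gaussian comparison gives $E\|Z^{(k)}\|_*\le\kappa/q_k$. By the Paley–Zygmund and Markov inequalities, the event
$$|Z^{(k)}|\ge\sqrt k/2,\qquad\|Z^{(k)}\|_*\le16\kappa/q_k$$
has probability at least $\frac3{16}-\frac1{16}=\frac18$. On this event, the unit vector $v=Z^{(k)}/|Z^{(k)}|$ satisfies
$$1\le\|v\|_*\le b_k:=\frac{32\kappa}{q_k\sqrt k}.$$

We claim that $b_k\ge\rho k/(1024n)$. This is clear if $b_k>\rho/2$. Otherwise, let $\tilde v$ be the projection of $v$ onto $b_kK^\circ$ on the event, and zero off it. Then $|\tilde v|\le1$ and $h_K(\tilde v)\le b_k$. On the event, $|v-\tilde v|\le b_k/\rho\le\frac12$. Since $\tilde v$ depends only on $Z^{(k)}$,
$$\sqrt{r_K(b_k)}\ge E\langle Z,\tilde v\rangle=E\langle Z^{(k)},\tilde v\rangle\ge\sqrt k/32.$$
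The claim now follows from $\varepsilon\le b_k\sqrt n/r_K(b_k)$.

With $k_0=n/\rho$, the two lower bounds on $b_k$ say that
$$\sigma_k^3\le C\,\frac{n\kappa}G\,k^{-1/2}\min(1,k_0/k).$$
Raise this to the power $2/3$ and sum over $k$:
$$n=\sum_k\sigma_k^2\le C\Big(\frac{n\kappa k_0}{G}\Big)^{2/3}(1+\log\rho).$$
Therefore $G\le C\kappa(1+\log\rho)^{3/2}\sqrt n/\rho$, as required. ∎

Apply Proposition A.3(2) with this $A$. It remains to check that $\varepsilon/(1+\log\rho)^{5/2}\le C(\log2n)^{-1/2}$. If $\rho\le n^{1/4}$, then $\varepsilon\le n^{-1/4}$. Otherwise $1+\log\rho\ge c\log2n$. The inequality holds in both cases. ∎

### Proof of Theorem 2.4

*Validity.* With no effects, $e$ is fixed and $\langle S,e\rangle-h_K(e)\le\sum_i\xi_ie_i$. This sum has mean zero and standard deviation $s\in[\eta|e|,|e|/2]$. The Berry–Esseen error is at most $\|e\|_\infty/s$. So for $x>0$,
$$\Pr(T\ge x)\le1-\Phi(x)+\frac{\|e\|_\infty}{\eta|e|}.$$
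The rejection threshold for $T$ is positive because $\alpha<\frac12$. Validity follows.

*Preliminaries.* We may set $a=0$, since shifting outcomes by $a$ preserves validity and leaves $e$ unchanged. Given $Y$, the treatments are then independent with probabilities $\frac12+\nu_i$, where $\nu_i=\frac12\tanh(\tau Y_i/2)$.

The density of $Y_i$ is proportional to $\exp(-y^2/2)\cosh(\tau y/2)$, and its negative logarithm has second derivative at least $1-\tau^2/4$. By the contraction theorem of Caffarelli (2000), the increasing map from $N(0,1)$ to such a law is $(1-\tau^2/4)^{-1/2}$-Lipschitz. By symmetry this map is odd. Gaussian concentration then has two consequences:

- Every $O(t_n)$-Lipschitz function of $Y$ is within $o_p(1)$ of its mean.
- Every odd $O(t_n)$-Lipschitz map from $Y$ into $\mathbb R^n$ has supremum norm $O_p(t_n\sqrt{\log n})=o_p(1)$.

Let $F(u)=2\operatorname{dist}(u,K)$, which is convex and Lipschitz with $F(0)=0$. Equation (2.6) says that $EF(t_nZ/4)=\delta:=z_{1-\alpha}+z_\beta>0$. We also use the contraction principle: for independent random signs $s_i$, the quantity $EF(c_1s_1,\dots,c_ns_n)$ is nondecreasing in each $|c_i|$. This holds because it is even and convex in $c_i$.

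*Part 1.* Put $x=t_nY/4$. Jensen's inequality gives $EF(x)\ge\delta$, so $F(x)\ge\delta-o_p(1)$. The unit vector $\hat e=e/|e|$ is proportional to $x-\operatorname{Proj}_Kx$, which is odd and $O(t_n)$-Lipschitz in $Y$. Hence $\|\hat e\|_\infty=o_p(1)$. Since $h_K(\hat e)=\langle\operatorname{Proj}_Kx,\hat e\rangle$,
$$T=2\langle S-\nu,\hat e\rangle+2\langle\nu-x,\hat e\rangle+F(x).$$
Given $Y$, the first term is asymptotically standard normal.

Because $\nabla F(x)=2\hat e$, convexity bounds the second term below by $F(x)-F(2x-\nu)$. Let $\chi_i$ be $2x_i-\nu_i$ clipped to the interval between $0$ and $x_i$. It is an odd $O(t_n)$-Lipschitz function of $Y_i$. With probability tending to one, $\nu_i/x_i\in[1,2]$ for all $i$, and then $\chi=2x-\nu$.

The contraction principle gives $EF(\chi)\le EF(x)$. By concentration, the second term is at least $-o_p(1)$. The limiting power is therefore at least $\Phi(\delta-z_{1-\alpha})=\beta$.

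*Part 2.* Each $\nu_i$ is an odd function of a standard normal variable, with Lipschitz constant $(1-\epsilon+o(1))t_n/4$. The contraction principle and convexity give $EF(\nu)\le(1-\epsilon+o(1))\delta$. Let $\mu=\operatorname{Proj}_K\nu$. Then
$$2|\nu-\mu|\le(1-\epsilon)\delta+o_p(1),\qquad\|\nu\|_\infty+\|\mu\|_\infty=o_p(1).$$

Condition on $Y=y$. With probability tending to one, the design $\frac12+\mu$ belongs to $\Pi_K$. A valid test then has level $\alpha$ in the population with that design and $y_i(0)=y_i(1)=y_i$. Its conditional power is at most that of the Neyman–Pearson test between the Bernoulli products with means $\frac12+\mu$ and $\frac12+\nu$.

Along any sequence with vanishing supremum norms and $2|\nu-\mu|\to\delta'$, the log likelihood ratio is a sum of uniformly small independent terms. It converges to $N(\mp\delta'^2/2,\delta'^2)$ under the two hypotheses. The limiting power is thus at most $\Phi((1-\epsilon)\delta-z_{1-\alpha})<\beta$. ∎

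### Proof of Proposition 3.1

*Rows (1)–(2).* In row (1), let $H=M/(1+\delta\sqrt n)$, where $M$ is the residual projection for the controls. In row (2), let $H=(I+\Gamma)^{-1/2}$. In both cases $0\preceq H\preceq I$ and
$$\{x:|Hx|\le1\}\subset K+B\subset\{x:|Hx|\le2\}.$$
The listed coefficient minimizes $\frac12u'Hu$ at $u=Y-tS$. For this loss, $\sum_im_i\ge\operatorname{tr}H$ and $|\langle\mu,Hu\rangle|\le4\sqrt n$. Lemma A.1 gives risk at most $C\sqrt n/\operatorname{tr}H$.

For the lower bound, take $A^{-2}=\frac12(nH/\operatorname{tr}H+I)$ in Proposition A.3(2). Then $E\|AZ\|_{K+B}\le\{\operatorname{tr}(H^2A^2)\}^{1/2}\le\sqrt{2/n}\operatorname{tr}H$.

*Rows (3)–(5), upper bounds.* In each case we exhibit $v=v(Z)$ with $|v|\le1$, $h_K(v)\le b$, and $E\langle Z,v\rangle\ge c\sqrt n$. Theorem 2.2(1) then gives risk at most $Cb/\sqrt n$.

- In row (3), take $v=\operatorname{sgn}(Z)/\sqrt n$ and $b=\max(1,m/\sqrt n)$.
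- In row (4), suppose $n_2\le n_1$. Take $v$ to be the polar factor of the matrix $Z$ divided by $\sqrt{n_2}$, and $b=\sqrt{Rn/n_2}$. Here $E\|Z\|_{\rm nuc}\ge(E\|Z\|_F)^2/E\|Z\|_{\rm op}\ge c\,n_2\sqrt{n_1}$.
- In row (5), choose at least $n/3$ disjoint adjacent pairs. On each pair set $v_i=-v_j=\operatorname{sgn}(Z_i-Z_j)/\sqrt n$, and set $v=0$ elsewhere. Take $b=\max(1,Vn^{1/2-1/d})$.

*Rows (3)–(5), lower bounds.* Proposition A.3(2) with $A=I$ always gives $R^*(K)\ge cn^{-1/2}$. The three sets contain $[-\theta,\theta]^n$ for $\theta=m/n$, $\sqrt{R/n_2}$, and $Vn^{-1/d}/(2d)$, respectively. Apply Proposition A.3(1).

*The unweighted average.* In row (3), apply the construction of Proposition A.3(1) to $m$ units, with $\theta=\min(\frac14,\frac12-\eta)$. Multiply their outcomes by $\sqrt{n/m}$, and give all other units zero outcomes and $\mu_i=0$. The second-moment bound is preserved, and the two priors remain observationally identical. The average effect is zero under one and at least $\theta\sqrt{m/n}$ under the other. The reduction at the start of that proof completes the argument. ∎
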